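# Dynamic Node Packing on Uniform Cliques: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic node packing, a decision maker builds a stable set in a random graph and sees the edges at a node only after selecting it. Muir and Toriello showed that when all edges are independent and have the same probability, the polytope of achievable selection probabilities is described by non-negativity and clique inequalities, and is a submodular polyhedron. We give a short, self-contained proof. It rests on one identity, which computes the slack of a clique inequality under an arbitrary policy. The identity replaces the exchange argument, the weighted value formula and the separate validity argument of the original proof. It also yields submodularity and, for a uniform clique with positive edge probability inside any instance, the condition under which the clique inequality defines a facet.

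## 1 Introduction

The node packing problem asks for a maximum-weight set of pairwise non-adjacent nodes in a graph. In the dynamic version of Muir and Toriello [7], edges are random, nodes are selected one at a time, and each selection reveals which other nodes it rules out. The expected weight collected by a policy depends only on the probability with which it selects each node. The problem is therefore a linear program over the polytope $Q$ of these probability vectors.

The central polyhedral result of [7], and the theorem we reprove, is a complete description of $Q$ when every pair of nodes has the same edge probability. Its inequalities say that a policy selects at most $v_m$ nodes in expectation from any set of $m$ nodes, where $v_m$ is the expected size of a greedy packing on $m$ nodes. The other results of [7], such as hardness on stars and separation for paths and cycles, are independent of this theorem, and we do not revisit them.

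The original proof first finds an optimal policy for each weight vector and then evaluates it. We avoid comparing policies with one another. Instead, we follow the nodes of a set $S$ that would still be available if selections outside $S$ were ignored, and obtain a quantity whose expectation is the same under every policy. This has three uses.

1. It gives the exact slack of the inequality for a uniform clique $S$ in any instance (Lemma 4.1), so validity and tightness are proved together.

2. With uniform edge probabilities, the description of $Q$ follows from one chain of inequalities (Theorem 4.2). The optimal policy and its value become consequences rather than prerequisites, and submodularity follows as well (Corollary 4.3).

3. For a uniform clique with positive edge probability, the facet criterion follows by swapping two nodes in a list (Theorem 4.4), with no appeal to circulant matrices.

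Section 2 discusses earlier work, Section 3 sets up the model, Section 4 contains the proofs, and Section 5 concludes.

## 2 Literature Review

The description of $Q$, its submodularity and the facet criterion are due to Muir and Toriello [7, Theorem 4.6, Corollary 4.7, Lemma 4.4 and Theorem 4.5]. They prove by an exchange argument that the heaviest available node should be selected (Proposition 4.1), obtain a recursion for the unweighted value (Proposition 4.2), and derive the weighted value (Theorem 4.3). They justify the clique inequalities by observing that it is best to try the nodes of the clique first, and then match the weighted value with a conic combination of these inequalities. Their submodularity argument uses the concavity of $v_m$, which is stated without proof, and their facet argument uses a non-singularity theorem for circulant matrices [5]. We know of no other proof. Later work includes a related model for interval scheduling [3].

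We borrow several ideas. Our recursion for $v_m$ is the one in [7], and exposing edges only as they are needed is the classical way to analyze greedy packings in random graphs [4]. Shanthikumar and Yao [9] showed that a performance region is the base of a polymatroid when priority rules attain the extreme value of every subset sum; our route from Lemma 4.1 to the polytope and to submodularity follows their scheme. The lemma itself resembles the work decomposition laws of queueing theory, e.g. [1]. The last step of Theorem 4.2 is Edmonds' certificate for the greedy algorithm [2], written with level sets as in [6]; the same step appears in [7] as a summation by parts. Our contribution is the slack identity and the shorter argument it permits. No result of these papers is assumed in our proofs.

## 3 Problem Statement and Preliminaries

An instance has nodes $N=\{1,\dots,n\}$ and edge probabilities $p_{ij}\in[0,1]$. A hidden graph is drawn in which each pair $\{i,j\}$ is an edge independently with probability $p_{ij}$. The decision maker holds a packing $I$, initially empty. A node is *available* if it is neither in $I$ nor adjacent to a node of $I$. At each step the decision maker either stops, or adds an available node to $I$ and observes all edges at that node. A *policy* may use past observations and its own randomization.

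A policy *achieves* the vector $z$ in which $z_i$ is the probability that $i$ belongs to the final packing. Let $Q$ be the set of achievable vectors, and write $z(S)=\sum_{i\in S}z_i$. Every policy is a mixture of the finitely many deterministic policies, and every such mixture is a policy, so $Q$ is a polytope.

This is the polytope that [7] obtains by projecting the linear program of state-action probabilities. There $Q$ is taken to be full-dimensional and to contain the origin, which means that early stopping is allowed. If the flow equations of that program are read literally, a policy must continue while a node is available. Corollary 4.3(c) covers this reading too.

Fix $p\in[0,1]$ and let $q=1-p$. A set $S\subseteq N$ is a *uniform clique* if $p_{ij}=p$ for all distinct $i,j\in S$. The instance is $G(n,p)$ if $N$ is a uniform clique, in which case so is every subset. Define

$$
v_0=0,\qquad v_m=1+\sum_{k=0}^{m-1}\binom{m-1}{k}q^k p^{m-1-k}\,v_k\quad(m\ge1). \tag{1}
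$$

Thus $v_1=1$, $v_2=1+q$, and $v_m\ge1$ for all $m\ge1$.

To *scan* a list of distinct nodes is to go through it in order, select each node that is available when its turn comes, and stop at the end of the list.

## 4 Polyhedral Study

### 4.1 The Clique Polytope

Given a set $S$, let $U$ consist of the nodes of $S$ that are neither in $I\cap S$ nor adjacent to a node of $I\cap S$. A node blocked only by selections outside $S$ still belongs to $U$. This convention makes the following statement an equation.

**Lemma 4.1.** *Let $S$ be a uniform clique in any instance. If a policy achieves $z$, then*

$$
z(S)=v_{|S|}-\mathbb E\big[v_{|U|}\big], \tag{2}
$$

*where $U$ is evaluated when the policy stops. In particular $z(S)\le v_{|S|}$, with equality exactly when $U$ ends empty almost surely. Equality holds for the scan of any list that begins with the nodes of $S$.*

*Proof.* We show that each of the at most $n$ steps preserves the expectation of $|I\cap S|+v_{|U|}$. This quantity starts at $v_{|S|}$, so (2) follows.

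Selecting a node outside $S$ changes neither $I\cap S$ nor $U$. Now condition on a history, which determines $U$, and on the policy next selecting $i\in S$. Since $i$ is available, $i\in U$. No node of $U$ has been selected, so no pair inside $U$ has been observed. Hence $i$ leaves $U$, and each of the other $|U|-1$ nodes stays independently with probability $q$. By (1), $v_{|U|}$ falls by one in expectation, while $|I\cap S|$ rises by one.

The inequality and its equality case follow because $v_0=0$ and $v_m>0$ for $m\ge1$. In a scan that begins with $S$, each node of $S$ is selected or is blocked by a selected node of $S$, so $U$ ends empty. $\square$

A single scan is therefore tight on a whole chain of sets, which is all the main theorem needs.

**Theorem 4.2** (Muir and Toriello). *For $G(n,p)$ with any $p\in[0,1]$,*

$$
Q=\big\{y\in\mathbb R^N_+ : y(S)\le v_{|S|}\text{ for all }\emptyset\ne S\subseteq N\big\}.
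$$

*Proof.* Call the right side $P$. Lemma 4.1 gives $Q\subseteq P$. Conversely, take $y\in P$ and any $w\in\mathbb R^N$. Let $z\in Q$ be achieved by scanning the nodes of positive weight in non-increasing order of $w_i$. For every $t\ge0$, this list begins with $S_t=\{i:w_i>t\}$, so $z(S_t)=v_{|S_t|}$. Therefore

$$
w\cdot y\;\le\;\int_0^\infty y(S_t)\,dt\;\le\;\int_0^\infty v_{|S_t|}\,dt\;=\;\int_0^\infty z(S_t)\,dt\;=\;w\cdot z, \tag{3}
$$

where the outer steps use $\int_0^\infty \mathbf 1[w_i>t]\,dt=\max\{w_i,0\}$, together with $y\ge0$ and $z_i=0$ whenever $w_i\le0$. No hyperplane strictly separates $y$ from the polytope $Q$, so $y\in Q$. $\square$

This completes the proof of the main theorem. We next read off the accompanying results.

**Corollary 4.3.** *The following hold for $G(n,p)$.*

*(a) For weights $w_1\ge\dots\ge w_n\ge0$, selecting a heaviest available node at each step is optimal, with value $\sum_k w_k(v_k-v_{k-1})$. In particular, $v_n$ is the optimal expected cardinality.*

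*(b) The function $S\mapsto v_{|S|}$ is non-decreasing and submodular, so $Q$ is a polymatroid. For rational data, separation over $Q$ takes polynomial time.*

*(c) The vectors achieved by policies that continue while a node is available form the face $\{z\in Q:z(N)=v_n\}$.*

*Proof.* (a) By (3), the scan in order of weight is optimal, however ties are broken. Its value is the middle integral, and $v_{|S_t|}=\sum_{k:\,w_k>t}(v_k-v_{k-1})$. Breaking ties adaptively does not matter, since $U$ still ends empty for every $S_t$.

(b) Given $A,B\subseteq N$, let $z$ be achieved by scanning $A\cap B$ and then the rest of $A\cup B$. By Lemma 4.1,

$$
v_{|A\cap B|}+v_{|A\cup B|}=z(A\cap B)+z(A\cup B)=z(A)+z(B)\le v_{|A|}+v_{|B|}.
$$

If $A\subseteq B$, the same vector gives $v_{|A|}=z(A)\le z(B)=v_{|B|}$.

To separate a point, check non-negativity and compare the sum of its $m$ largest coordinates with $v_m$ for each $m$. Recursion (1) computes all $v_m$ in $O(n^2)$ arithmetic operations. These numbers have polynomial size because, by induction, $v_m\le m$ and $v_m$ is an integer polynomial in $q$ of degree at most $\binom m2$.

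(c) For $S=N$, the set $U$ is the set of available nodes. Apply the equality case of Lemma 4.1. $\square$

### 4.2 Facets

Lemma 4.1 also identifies the clique inequalities that define facets when the clique lies in a larger instance. For a deterministic graph, the criterion is the familiar one that the clique be maximal [8].

**Theorem 4.4** (Muir and Toriello). *Let $S$ be a non-empty uniform clique with $p>0$ in any instance. The inequality $z(S)\le v_{|S|}$ defines a facet of $Q$ if and only if every $\ell\notin S$ has $p_{i\ell}<1$ for some $i\in S$. In particular, for $G(n,p)$ with $0<p<1$, every non-empty $S$ gives a facet.*

*Proof.* The polytope $Q$ contains the origin and the unit vectors $e_i$, so it has dimension $n$. Let $F$ be the face on which the inequality is tight. It is proper because $0\notin F$.

Suppose the condition holds, and scan $S$ in any order. By Lemma 4.1 applied to the initial segments of the list, the resulting point lies in $F$ and the $k$-th node is selected with probability $v_k-v_{k-1}$. The first two of these probabilities are $1$ and $q$. Hence, for distinct $i,j\in S$, starting with $i,j$ instead of $j,i$ changes the point by $p(e_i-e_j)$.

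For $\ell\notin S$, choose $i\in S$ with $p_{i\ell}<1$ and scan $S$ starting from $i$. Appending $\ell$ to the list keeps the point in $F$ and changes only coordinate $\ell$. That coordinate grows by at least $p^{|S|-1}(1-p_{i\ell})>0$, the probability that $i$ is adjacent to the rest of $S$ but not to $\ell$. These two kinds of differences span a space of dimension $(|S|-1)+(n-|S|)=n-1$, so $F$ is a facet.

Conversely, suppose some $\ell\notin S$ has $p_{i\ell}=1$ for all $i\in S$. Almost surely, $\ell\in I$ forces $U=S$, so (2) gives $z_\ell=0$ on $F$. This equation is independent of $z(S)=v_{|S|}$, and thus $\dim F\le n-2$. $\square$

## 5 Conclusion

For a uniform clique $S$, no policy can change the expectation of $|I\cap S|+v_{|U|}$. This one fact gives the clique inequalities and the policies that attain them. The description of the polytope for $G(n,p)$, its submodularity and the facet criterion all follow directly. Uniformity is what makes the evolution of $|U|$ the same whichever node of $S$ is selected, and the argument does not address the question, raised in [7], of describing $Q$ for larger cliques with unequal probabilities.
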